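# The price of short links: discrepancy of typical Weyl sequences along Hölder space-filling curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how uniform the sensor sites $x_i=\Phi(\{i\theta\})$ can be when the measure-preserving curve $\Phi:[0,1]\to[0,1]^d$, $d\ge2$, is fixed and $\theta$ is typical. Suppose that $\Phi$ is Hölder continuous with exponent $1/d$ and constant $C\ge2$. We prove that the star discrepancy satisfies $nD_n^*\ge n^{c_d/\log C}$ for infinitely many $n$, for all $\theta$ outside a set of Hausdorff dimension less than one. No self-similarity of the curve is assumed.

For $C\ge6\sqrt d$, a Peano curve with a suitable base gives $nD_n^*=O(n^{c_d'\log\log C/\log C})$ for almost every $\theta$. Thus the best exponent is determined up to a factor of order $\log\log C$. For almost every $\theta$, the power loss can be removed if the Hölder constant is allowed to tend to infinity at small scales, however slowly. The results do not cover any prescribed value of $\theta$.

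**Keywords:** sensor networks, space-filling curves, Weyl sequences, discrepancy, additive energy

## 1 Introduction

A sensor network should sample its area evenly, and its nodes should be close enough to pass data to each other. Skubalska-Rafajłowicz and Rafajłowicz [13], [14] address both needs by sending the Weyl sequence $\{i\theta\}$ through a measure-preserving space-filling curve $\Phi$. The resulting sites are well distributed for every irrational $\theta$. Hölder continuity of $\Phi$, with exponent $1/d$, keeps the links between successive sites on the curve short. Simulations reported in [14] suggest a star discrepancy of order $\log^d(n)/n$.

In this scheme the curve and the number $\theta$ are chosen independently. This raises a question: *can any curve with short links give low discrepancy for a typical $\theta$, and if not, how much does a given Hölder constant $C$ cost?*

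We show that no curve can. For every measure-preserving curve with Hölder exponent $1/d$ and constant $C\ge2$, and for almost every $\theta$, the discrepancy exceeds $1/n$ infinitely often by the factor $n^{c_d/\log C}$ (Theorem 1). For large $C$ this exponent is optimal up to a factor of order $\log\log C$ (Corollary 2). We also find which monotone relaxations of the Hölder condition allow the rate $n^{-1+o(1)}$ for almost every $\theta$: exactly the unbounded ones (Corollary 3).

The factor $\log\log C$ remains open. We also do not decide the case of any particular $\theta$, such as the golden ratio used in the simulations of [14].

He and Owen [7] proved the upper bound $O(n^{-1/d})$ for stratified and van der Corput points on the Hilbert curve. The golden ratio sequence on that curve is studied in [12], and Hölder constants of curves in [6]. We know of no earlier lower bound that holds for all the curves considered here, apart from the logarithmic bounds valid for every sequence.

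Our proof passes from small additive energy to a large $L^1$ norm of a Fourier transform, and then to large discrepancy for almost every $\theta$. This route is due to Aistleitner and Larcher [2], who used it for sequences $\{a_i\theta\}$; see also [1]. The link with curves is that the times at which $\Phi$ visits a thin slab form a set that is sparse on every arithmetic progression.

Power savings in the energy of regular sets were obtained by Dyatlov and Zahl [4] and by Cladek and Tao [3]. The latter also report unpublished work of Murphy with a nearly logarithmic dependence on the regularity constant. Tyrrell [16] obtains the optimal logarithmic dependence for sumsets. We prove the energy estimate that we need by the scheme of [4], combined with an $\ell^s$ induction of the kind used in [9].

## 2 Weyl sequences along curves – uniformity and locality

### 2.1 Definitions

Fix $d\ge2$, put $I_d=[0,1]^d$, and let $\mu_d$ be the Lebesgue measure. We write $|x|$ for the Euclidean norm, $\|u\|$ for the distance from $u$ to the nearest integer, and $e(u)=\exp(2\pi\sqrt{-1}\,u)$.

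Let $\mathcal S_d(C)$ be the class of maps $\Phi=(\Phi^{(1)},\dots,\Phi^{(d)}):[0,1]\to I_d$ with two properties.

C1) $\mu_1(\Phi^{-1}(A))=\mu_d(A)$ for every Borel set $A\subset I_d$.

C2) $|\Phi(t)-\Phi(t')|\le C|t-t'|^{1/d}$ for all $t,t'$.

These are the conditions SFC 3) and SFC 2) of [14], and they imply that $\Phi$ is onto. The Hilbert, Peano and Sierpiński curves satisfy them for suitable $C$.

For $\theta\in[0,1]$ let $x_i=\Phi(\{i\theta\})$. With $\Pi(y)=\prod_{j}[0,y^{(j)}]$, define

$$
D^*_{p,n}=\sup_{y\in I_d}\left|\frac{\#\{p<i\le p+n:\ x_i\in\Pi(y)\}}{n}-\mu_d(\Pi(y))\right|,\qquad D_n^*=D^*_{0,n}.
$$

Let $D_n^{(1)}\le D_n^*$ be the same supremum, for $p=0$, taken only over the slabs $\{x\in I_d: x^{(1)}\le y\}$, $0\le y\le1$.

### 2.2 The Hölder constant as a measure of link length

Suppose that data travel through the sensors in their order along the curve. By C2), a gap of length $h$ in the Weyl sequence produces a link of length at most $Ch^{1/d}$. Hence $C$ controls the transmission range that the sensors need.

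We measure the loss of uniformity by

$$
\kappa(\Phi,\theta)=\limsup_{n\to\infty}\frac{\log(nD_n^*)}{\log n},\qquad
\kappa_d(C)=\inf_{\Phi\in\mathcal S_d(C)}\ \operatorname*{ess\,sup}_{\theta\in[0,1]}\ \kappa(\Phi,\theta).
$$

The rate $\log^d(n)/n$ would require $\kappa(\Phi,\theta)=0$.

## 3 Additive properties of preimages of slabs

### 3.1 Sets that are sparse on progressions

For a finitely supported $a:\mathbb Z\to[0,\infty)$, its additive energy is

$$
E(a)=\sum_{u_1+u_2=u_3+u_4}a(u_1)a(u_2)a(u_3)a(u_4)=\int_0^1\Big|\sum_u a(u)e(u\xi)\Big|^4d\xi .
$$

Put $\|a\|_U=E(a)^{1/4}$, and $E(A)=E(1_A)$ for finite sets. We use the following standard facts, which follow from the integral formula.

- The triangle inequality holds for $\|\cdot\|_U$, and $\|a\|_U\le\|a\|_{4/3}$ (Hausdorff–Young).
- The sum defining $E(a)$ does not increase if the equation is replaced by $u_1+u_2=u_3+u_4+v$, with $v$ fixed.
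- The number of solutions of $u_1+u_2=u_3+u_4$ with $u_j\in A_j$ is at most $\prod_jE(A_j)^{1/4}$ (Hölder).

We also use the Balog–Szemerédi and Freiman theorems, in the following combined form [15, Chapters 2 and 5].

BSF) For each $\eta>0$ there are $\gamma\in(0,1)$ and $n_0\ge1$ such that the following holds. If $A\subset\mathbb Z$ is finite and nonempty and $E(A)\ge\eta(\#A)^3$, then some proper generalized arithmetic progression $Q$ of rank at most $n_0$ satisfies $\#Q\ge\gamma\,\#A$ and $\#(A\cap Q)\ge\gamma\,\#Q$.

Let $B\ge2$ be an integer. Call a finite set $A\subset\mathbb Z$ *$B$-sparse* if

$$
\#(A\cap P)\le B(\#P)^{1-1/d}
$$

for every finite arithmetic progression $P$. Subsets of $B$-sparse sets are $B$-sparse.

**Lemma 1.** For each $\eta>0$ there is an integer $\nu=\nu(\eta,d)\ge2$ such that, for all $B\ge2$, every $B$-sparse set satisfies $E(A)\le\eta\max(\#A,B^\nu)^3$.

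*Proof.* We may assume that $E(A)>\eta(\#A)^3$. The progression $Q$ in BSF) is a disjoint union of ordinary progressions of a common length $L\ge(\#Q)^{1/n_0}$. On one of them $A$ has density at least $\gamma$, so $\gamma\le BL^{-1/d}$. Therefore

$$
\#A\le\gamma^{-1}(B/\gamma)^{dn_0}\le\eta^{1/3}B^\nu
$$

for a suitable $\nu$. Now use $E(A)\le(\#A)^3$. ∎

We fix the absolute constants

$$
c_0=\sum_{j\in\mathbb Z^3}2^{-\max(|j_1|,|j_2|,|j_3|)/8},\qquad \eta=(2^{31}c_0)^{-2},
$$

so that $\nu$ depends only on $d$. Put $M_0=B^\nu$ and $R=M_0^7$, and define $s\in(4/3,4]$ by

$$
M_0^{3/4-1/s}=2,\qquad\text{so that}\qquad R^{3/4-1/s}=2^7. \tag{1}
$$

**Lemma 2.** If $a\ge0$ is supported on a $B$-sparse set with at most $R$ elements, then $\|a\|_U\le3\|a\|_s$.

*Proof.* Rank the points of the support so that the values are $a_1\ge a_2\ge\dots$, and continue this list by zeros. Write $a=a'+a''$, where $a'$ contains the ranks below $M_0$. By Hölder's inequality and (1),

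$$
\|a'\|_U\le\|a'\|_{4/3}\le2\|a\|_s,\qquad \|a\|_{4/3}\le2^7\|a\|_s .
$$

For $i\ge0$ put $M_i=2^iM_0$. Let $A_i$ be the set of points with rank in $[M_i,M_{i+1})$, and let $w_i=a_{M_i}M_i^{3/4}$. Then $\#A_i\le M_i$ and $a''\le\sum_ia_{M_i}1_{A_i}$. The intervals of ranks $(M_i/2,M_i]$ are disjoint, so

$$
\sum_iw_i^{4/3}\le2\|a\|_{4/3}^{4/3}.
$$

Consider the number of solutions of $u_1+u_2=u_3+u_4$ with $u_j\in A_{i_j}$, and put $\sigma=\max_ji_j-\min_ji_j$. By Lemma 1 this number is at most $\eta\prod_jM_{i_j}^{3/4}$. Since three variables determine the fourth, it is also at most

$$
\frac{\prod_jM_{i_j}}{\max_jM_{i_j}}\le2^{-\sigma/4}\prod_jM_{i_j}^{3/4}.
$$

We take the geometric mean of these two bounds and use $\prod_jw_{i_j}\le\frac14\sum_jw_{i_j}^4$. This gives

$$
E(a'')\le\eta^{1/2}\sum_{i_1,\dots,i_4}2^{-\sigma/8}\prod_jw_{i_j}
\le c_0\eta^{1/2}\sum_iw_i^4
\le8c_0\eta^{1/2}\|a\|_{4/3}^4\le\|a\|_s^4 .
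$$

The triangle inequality completes the proof. ∎

**Lemma 3.** Let $Y\subset\{0,\dots,R^r-1\}$ and $\#Y\ge R^{r/2}$. Suppose that $Y_j=\{\lfloor y/R^j\rfloor:y\in Y\}$ is $B$-sparse for $0\le j<r$. Then $E(Y)\le2^{-6r}(\#Y)^3$.

*Proof.* We show by induction on $j\le r$ that each set $Z=Y\cap[vR^j,(v+1)R^j)$, $v\in\mathbb Z$, satisfies

$$
\|1_Z\|_U\le4^j(\#Z)^{1/s}. \tag{2}
$$

This is clear for $j=0$.

Given a set $Z$ of level $j+1$, put $Z_u=Z\cap[uR^j,(u+1)R^j)$ and $a(u)=\|1_{Z_u}\|_U$. The function $a$ is supported on at most $R$ points of $Y_j$. An equation $y_1+y_2=y_3+y_4$ with $y_i\in Z_{u_i}$ forces $|u_1+u_2-u_3-u_4|\le1$, and it has at most $\prod_ia(u_i)$ solutions. Hence $E(Z)\le3E(a)$. Lemma 2 gives

$$
\|1_Z\|_U\le3^{5/4}\|a\|_s\le4\|a\|_s,
$$

and (2) follows for $j+1$.

Finally, (1) and (2) yield

$$
E(Y)\le2^{8r}(\#Y)^{3}(\#Y)^{-4(3/4-1/s)}\le2^{8r-14r}(\#Y)^3 .\qquad∎
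$$

### 3.2 Fourier coefficients of a slab along the curve

Let $\Phi\in\mathcal S_d(C)$, $C\ge2$. We take $B=\lceil3C^d\rceil\le C^{d+2}$, so that

$$
\log R\le7\nu(d+2)\log C. \tag{3}
$$

For an integer $r\ge1$ put $K=R^r$ and $\rho=K^{-1/d}$. Let $F$ be the indicator of $\{t\in[0,1):\Phi^{(1)}(t)\le\rho\}$, extended with period one. Its Fourier coefficients are $\hat F(k)=\int_0^1F(t)e(-kt)\,dt$.

**Lemma 4.** For all large $r$, the set $\mathcal K=\{1\le k\le K^2:|\hat F(k)|\ge K^{-2}\}$ satisfies

$$
\sum_{k\in\mathcal K}|\hat F(k)|\ge\frac{8^r}{50\,C^{3/2}} .
$$

*Proof.* Let $Y$ consist of those $y\in\{0,\dots,K-1\}$ for which $F$ takes the value $1$ somewhere in $[y/K,(y+1)/K)$. These intervals cover a set of measure $\rho$, and $\Phi^{(1)}\le2C\rho$ on them. By C1),

$$
K^{1/2}\le\rho K\le\#Y\le2C\rho K. \tag{4}
$$

We check that each $Y_j$ is $B$-sparse. Put $h=R^j/K$. Let $P$ be a progression of length $L$ and difference $g\ge1$, and let $u_1<\dots<u_m$ be the elements of $Y_j\cap P$. The intervals $[u_ih,(u_i+g)h)$, $i<m$, are disjoint subsets of $[0,1]$. Each contains a point where $F=1$, so on each of them

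$$
\Phi^{(1)}\le\rho+C(gh)^{1/d}\le2C(gh)^{1/d}.
$$

They all lie in an interval of length at most $Lgh$. On that interval, every coordinate of $\Phi$ varies by at most $C(Lgh)^{1/d}$. Thus C1) gives

$$
(m-1)gh\le2C(gh)^{1/d}\,C^{d-1}(Lgh)^{1-1/d},
$$

and so $m\le3C^dL^{1-1/d}$, as required.

Next, we have

$$
\sum_k|\hat F(k)|^4=\int_{[0,1)^3}F(t_1)F(t_2)F(t_3)F(t_1+t_2-t_3)\,dt_1dt_2dt_3 .
$$

Where the integrand is nonzero, the four arguments, reduced modulo one, lie in intervals with indices $y_1,\dots,y_4\in Y$. Moreover, $y_1+y_2-y_3-y_4$ is one of the nine numbers in $\{-K,0,K\}+\{-1,0,1\}$. By Lemma 3 and (4),

$$
\sum_k|\hat F(k)|^4\le9K^{-3}E(Y)\le72\,C^3\rho^3\,2^{-6r}. \tag{5}
$$

It remains to exclude high frequencies. If $0\le t<t+h<1$ and $F(t+h)\ne F(t)$, then $|\Phi^{(1)}(t)-\rho|\le Ch^{1/d}$. Hence, for $0<h\le1$,

$$
\sum_k|\hat F(k)|^2|e(kh)-1|^2=\int_0^1|F(t+h)-F(t)|^2dt\le2Ch^{1/d}+h\le3Ch^{1/d}.
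$$

For $|k|>K^2$, the mean of $|e(kh)-1|^2$ over $0<h\le K^{-2}$ exceeds one. Therefore $\sum_{|k|>K^2}|\hat F(k)|^2\le3C\rho^2$.

Since $\sum_k|\hat F(k)|^2=\hat F(0)=\rho$ and $F$ is real, we obtain $\sum_{k=1}^{K^2}|\hat F(k)|^2\ge\rho/3$ for large $r$. Hölder's inequality and (5) now give

$$
\sum_{k=1}^{K^2}|\hat F(k)|\ge\frac{(\rho/3)^{3/2}}{(72\,C^3\rho^3\,2^{-6r})^{1/2}}\ge\frac{8^r}{45\,C^{3/2}} .
$$

The terms with $k\notin\mathcal K$ contribute at most one. ∎

## 4 Lower bound for all Hölder curves

**Theorem 1.** For every $d\ge2$ there is $c_d>0$ with the following property. Let $C\ge2$, $\Phi\in\mathcal S_d(C)$ and $\epsilon=c_d/\log C$. Then there is a set $\mathcal E\subset[0,1]$, depending on $\Phi$, of Hausdorff dimension at most $1-\epsilon$, such that every $\theta\in[0,1]\setminus\mathcal E$ satisfies

$$
\max_{m\le n}\,mD_m^{(1)}\ge n^\epsilon\qquad\text{for all large }n. \tag{6}
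$$

In particular, $D_n^*\ge D_n^{(1)}\ge n^{-1+\epsilon}$ for infinitely many $n$.

*Proof.* We keep the notation of Section 3.2, with $r$ large. By (3), we can choose $c_d$ so that

$$
\epsilon\le\frac{\log2}{16d\log R}. \tag{7}
$$

For $k\in\mathcal K$ put $\psi_k=2^{-r}|\hat F(k)|$, and put $\psi_k=0$ otherwise. Then

$$
K^{-3}\le\psi_k\le2^{-r}\quad(k\in\mathcal K),\qquad S:=\sum_k\psi_k\ge\frac{4^r}{50\,C^{3/2}} .
$$

*Step 1: most $\theta$ resonate with a frequency in $\mathcal K$.* We use a second moment argument that is standard in metric number theory [5]. For $k\in\mathcal K$ let $\Lambda_k(u)=\max(0,1-\|u\|/\psi_k)$, and put

$$
Z(\theta)=\sum_{k\in\mathcal K}\Lambda_k(k\theta).
$$

The mean of $Z$ over $[0,1]$ is $S$. The Fourier coefficients of $\Lambda_k$ satisfy

$$
0\le\hat\Lambda_k(j)\le\psi_k\min\big(1,(\pi j\psi_k)^{-2}\big).
$$

Comparison with an integral gives $\sum_{j\ne0}\hat\Lambda_k(jm)\le2/m$ for every integer $m\ge1$.

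Let $g=\gcd(k,l)$. The covariance of $\Lambda_k(k\theta)$ and $\Lambda_l(l\theta)$ equals

$$
\sum_{j\ne0}\hat\Lambda_k(jl/g)\,\hat\Lambda_l(jk/g)\le2g\min\Big(\frac{\psi_k}k,\frac{\psi_l}l\Big)\le2g\sqrt{\frac{\psi_k\psi_l}{kl}} .
$$

Writing $\tau(k)$ for the number of divisors of $k$, we obtain by the Cauchy–Schwarz inequality

$$
\operatorname{Var}Z\le2\sum_{g\ge1}\Big(\sum_{m\le K^2/g}\sqrt{\psi_{gm}/m}\Big)^2\le2(1+2\log K)\sum_k\tau(k)\psi_k .
$$

Since $R$ is fixed, the divisor bound gives $\max_{k\le K^2}\tau(k)=2^{o(r)}$. Hence $\operatorname{Var}Z\le2^{o(r)}S$. By Chebyshev's inequality, for large $r$ the set

$$
G_r=\{\theta\in[0,1]:\ \|k\theta\|\ge\psi_k\text{ for all }k\in\mathcal K\}
$$

has measure at most $2^{-r}$, because $Z$ vanishes on it.

*Step 2: the exceptional set.* Define $G_r'$ in the same way, with $2\psi_k$ in place of $\psi_k$. Divide $[0,1]$ into intervals of length $K^{-5}$. Since $k\le K^2$ and $\psi_k\ge K^{-3}$, each interval that meets $G_r'$ lies in $G_r$. Thus at most $2^{-r}K^5$ of them cover $G_r'$. It follows that

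$$
\dim_H\limsup_{r\to\infty}G_r'\le1-\frac{\log2}{5\log R}.
$$

Let $\mathcal E$ be the union of this upper limit and the set of $\theta$ for which $\|q\theta\|<q^{-2}$ for infinitely many $q$. For each $q$, this inequality defines a set covered by $q+1$ intervals of length $2q^{-3}$, so the second set has dimension at most $2/3$. By (7), $\dim_H\mathcal E\le1-\epsilon$.

Fix $\theta\notin\mathcal E$. Then $\theta$ is irrational, and for some $c_\theta>0$

$$
\|q\theta\|\ge c_\theta q^{-2}\qquad(q\ge1). \tag{8}
$$

*Step 3: an unbalanced shifted orbit.* For every large $r$ there is $k\in\mathcal K$ with $\|k\theta\|<2\psi_k$. Put $m=\lfloor1/(4\psi_k)\rfloor$. Then $1/(8\psi_k)\le m\le K^3$ and $m\|k\theta\|\le1/2$. Hence $|\sum_{i=1}^me(ik\theta)|\ge2m/\pi$.

The $k$-th Fourier coefficient of the function

$$
T(t)=\sum_{i=1}^mF(t+i\theta)-m\rho
$$

therefore has modulus at least $(2m/\pi)2^r\psi_k\ge2^r/(4\pi)$. We fix a point $t$ with $|T(t)|\ge2^r/13$.

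*Step 4: passage to the sequence itself.* By Dirichlet's theorem there is a reduced fraction $a/q$ with $q\le K^{15d}$ and $|q\theta-a|\le K^{-15d}$. By (8), $q\ge(c_\theta K^{15d})^{1/2}$. The points $p\theta$, $0\le p<q$, are $2/q$-dense modulo one. For large $r$ we can thus choose $0\le p<K^{15d}$ with $\|p\theta-t\|\le K^{-7d}$.

By (8), the points $t+i\theta$, $1\le i\le m$, are $c_\theta K^{-6}$-separated modulo one. At most one of them is within $K^{-7d}$ of an integer. For all the other indices, C2) gives

$$
|\Phi(\{t+i\theta\})-x_{p+i}|\le\zeta:=CK^{-7}.
$$

Let $N(y)$ be the number of $1\le i\le m$ with $x^{(1)}_{p+i}\le y$. Then

$$
N(\rho-\zeta)-1\le T(t)+m\rho\le N(\rho+\zeta)+1 .
$$

Since $m\zeta\le1$, one of the values $y=\rho\pm\zeta$ satisfies $|N(y)-my|\ge2^r/13-2$.

The quantity $N(y)-my$ is the difference of the counting errors of the first $p+m$ sites and of the first $p$ sites. Consequently,

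$$
\max_{m'\le2R^{15dr}}m'D^{(1)}_{m'}\ge\frac{2^r}{26}-1
$$

for all large $r$. Given $n$, take the largest $r$ with $2R^{15dr}\le n$ and use (7). This proves (6).

An index $m$ attaining the maximum in (6) satisfies $m\ge mD_m^{(1)}\ge n^\epsilon\ge m^\epsilon$. This gives the last assertion. ∎

It is recommended in [14] to choose a number $\theta$ that is hard to approximate by rationals. This condition alone does not secure low discrepancy on any curve in $\mathcal S_d(C)$.

**Corollary 1.** Let $\Phi\in\mathcal S_d(C)$, $C\ge2$, and let $A>\max(8,6/\epsilon)$ be an integer. Then (6) holds for uncountably many $\theta$ whose partial quotients are all at most $A$.

*Proof.* By Jarník's theorem [8], for $A>8$ the numbers with partial quotients at most $A$ form a set of Hausdorff dimension at least $1-4/(A\log2)$. This exceeds $1-\epsilon$. ∎

## 5 Curves that nearly attain the lower bound

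We use Peano's digit construction (see [11]), with bases that may vary from level to level. Choose odd integers $b_1,b_2,\ldots\ge3$ and put

$$
N_\ell=b_1\cdots b_\ell,\qquad \beta_i=b_{\lceil i/d\rceil},\qquad Q_i=\beta_1\cdots\beta_i ,
$$

with $N_0=Q_0=1$. Thus $Q_{d\ell}=N_\ell^d$.

**Algorithm 1**

Step 1) Expand $t=\sum_{i\ge1}u_i/Q_i$, with digits $0\le u_i<\beta_i$.

Step 2) Add the digits $u_{i'}$ with $i'<i$ and $i'\not\equiv i\pmod d$. Put $\xi_i=u_i$ if this sum is even, and $\xi_i=\beta_i-1-u_i$ if it is odd.

Step 3) Put $\Phi^{(j)}(t)=\sum_{l\ge1}\xi_{(l-1)d+j}/N_l$ for $j=1,\dots,d$.

The first $d\ell$ digits give a bijection between the grid intervals of length $N_\ell^{-d}$ and the grid cubes of side $1/N_\ell$. Consecutive intervals correspond to cubes with a common face.

To see this, note that passing to the next interval increases some $u_i$ by one and changes all later digits from their maximal, even, values to zero. At a later position $i'\not\equiv i\pmod d$, the parity in Step 2) changes as well, so $\xi_{i'}$ stays the same. At the positions $i'\equiv i\pmod d$, $i'\ge i$, the parities are all equal and do not change. The corresponding coordinate therefore moves by one grid step.

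It follows that $\Phi$ is well defined and continuous, and that it maps each closed interval into its cube. Riemann sums show that C1) holds. Moreover,

$$
|\Phi(t)-\Phi(t')|\le2\sqrt d\,b_\ell\,|t-t'|^{1/d}\qquad\text{if }N_\ell^{-d}<|t-t'|\le N_{\ell-1}^{-d}. \tag{9}
$$

The next bound is uniform in the starting index, as in the definition of well distribution. Its proof uses the digit-by-digit $\ell^1$ estimate familiar from work on restricted digits, such as [10].

**Theorem 2.** Let $\Phi$ be generated by Algorithm 1. For almost every $\theta$ there is a constant $c$, depending on $\theta$ and $\Phi$, such that

$$
nD^*_{p,n}\le c\,\ell^{d+2}\log N_\ell\,\prod_{l=1}^\ell(12\log b_l)^d \tag{10}
$$

for all $\ell\ge1$, $p\ge0$ and $1\le n\le N_\ell$.

*Proof.* Write $N=N_\ell$ and $Q=N^d$. Consider a grid box $A=\prod_j[0,a_j/N]$, with integers $0\le a_j\le N$. Let $F_A$ be the periodic indicator of the union of the half-open intervals of length $1/Q$ whose cubes lie in $A$. Its mean is $\mu_d(A)$.

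*Step 1: a common majorant.* The condition on the $j$-th coordinate of a cube is a disjoint union of at most $\ell$ conditions, each of which restricts every digit of that coordinate to an interval. Fix one such condition for each $j$, and also fix the parities of $u_1,\dots,u_{d\ell}$. All reflections in Algorithm 1 are then fixed. Thus $F_A$ is a sum of at most $\ell^d2^{d\ell}$ indicators of sets in which the digits $u_i$, $i\le d\ell$, run independently through progressions of difference two.

Summing geometric series, we see that for $k\ne0$ the $k$-th Fourier coefficient of each such indicator has modulus at most $W(k)\min(1,Q/|k|)$, where

$$
W(k)=\prod_{i=1}^{d\ell}\min\Big(1,\frac1{\beta_i\|2k/Q_i\|}\Big).
$$

Let $k$ run through the residues modulo $Q_i$ that lie in a fixed class modulo $Q_{i-1}$. The first $i-1$ factors stay constant. Since $\beta_i$ is odd, $2k/Q_i$ runs through $\beta_i$ equally spaced points modulo one. The sum of the $i$-th factor is therefore at most $4+2\log\beta_i\le6\log\beta_i$. Starting from $i=d\ell$, we obtain

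$$
\sum_{k\bmod Q}W(k)\le\prod_{l=1}^\ell(6\log b_l)^d .
$$

Put $\tilde F_A(t)=Q\int_0^{1/Q}F_A(t+u)\,du$. For every grid box $A$ and every $k\ne0$, the $k$-th coefficient of $\tilde F_A$ has modulus at most

$$
V_\ell(k)=\ell^d2^{d\ell}\,W(k)\min(1,Q/|k|)^2 .
$$

Summation over the periods of $W$ gives

$$
\sum_{k\ne0}V_\ell(k)\le6\,\ell^d\prod_{l=1}^\ell(12\log b_l)^d .
$$

*Step 2: averaging over $\theta$.* The Fourier series of $\tilde F_A$ converges absolutely. Hence, for all $A$, $p$ and $n\le N$,

$$
\Big|\sum_{i=p+1}^{p+n}\tilde F_A(i\theta)-n\mu_d(A)\Big|\le\Sigma_\ell(\theta):=\sum_{k\ne0}V_\ell(k)\min\Big(N,\frac1{2\|k\theta\|}\Big).
$$

The integral of the last minimum over $\theta\in[0,1]$ equals $1+\log N$. Markov's inequality and the Borel–Cantelli lemma show that, for almost every $\theta$, the numbers $\Sigma_\ell(\theta)$ obey a bound of the form (10). We may also assume (8).

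*Step 3: arbitrary boxes.* Given $y\in I_d$, define grid boxes $A^-$ and $A^+$ by

$$
a_j^-=\max(0,\lfloor Ny^{(j)}\rfloor-1),\qquad a_j^+=\min(N,\lceil Ny^{(j)}\rceil+2).
$$

Their volumes differ by at most $4d/N$. As consecutive cubes share a face,

$$
\tilde F_{A^-}(t)\le1_{\Pi(y)}(\Phi(t))\le\tilde F_{A^+}(t)\qquad(0\le t<1-1/Q).
$$

The remaining arc has length $1/Q\le N^{-2}$. By (8), it contains at most $1+1/c_\theta$ of the points $\{i\theta\}$, $p<i\le p+n$. Therefore

$$
nD^*_{p,n}\le\Sigma_\ell(\theta)+4d+1+1/c_\theta ,
$$

and (10) follows. ∎

**Corollary 2.** There is $c_d'>0$ such that, for all $C\ge6\sqrt d$,

$$
\frac{c_d}{\log C}\le\kappa_d(C)\le c_d'\,\frac{\log\log C}{\log C}.
$$

More precisely, one curve in $\mathcal S_d(C)$ satisfies $\sup_pnD^*_{p,n}=O(n^{c_d'\log\log C/\log C})$ for almost every $\theta$.

*Proof.* The lower bound follows from Theorem 1. For the upper bound, let all the bases equal the largest odd integer $b\le C/(2\sqrt d)$. By (9), $\Phi\in\mathcal S_d(C)$. Applying (10) with the least $\ell\ge1$ such that $b^\ell\ge n$, we get, for almost every $\theta$,

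$$
\sup_p\,nD^*_{p,n}\le n^{\,d\log(12\log b)/\log b+o(1)} .
$$

For fixed $d$, $\log b$ is comparable to $\log C$, and the claim follows. ∎

**Corollary 3.** Let $\omega:(0,1]\to[6\sqrt d,\infty)$ be non-increasing. Consider the curves that satisfy C1) and

$$
|\Phi(t)-\Phi(t')|\le\omega(|t-t'|)\,|t-t'|^{1/d}\qquad(t\ne t').
$$

If $\omega$ is bounded, every such curve has $\kappa(\Phi,\theta)>0$ for almost every $\theta$. If $\omega$ is unbounded, some such curve has $\sup_pD^*_{p,n}\le n^{-1+o(1)}$ for almost every $\theta$.

*Proof.* The bounded case follows from Theorem 1. Otherwise, let $b_\ell$ be the largest odd integer not exceeding

$$
\min\Big(\ell+2,\ \frac{\omega(3^{-d(\ell-1)})}{2\sqrt d}\Big).
$$

Since $N_{\ell-1}\ge3^{\ell-1}$, inequality (9) gives the required modulus of continuity.

We have $b_\ell\to\infty$, so the right side of (10) is $N_\ell^{o(1)}$. Also $b_\ell\le\ell+2$, so $N_\ell=N_{\ell-1}^{1+o(1)}$. It remains to apply (10) with $N_{\ell-1}<n\le N_\ell$. ∎

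## 6 Consequences for estimation of spatial means

In [14] the sensors record $y_i=f(x_i)+\varepsilon_i$, where the errors have mean zero. The Fourier coefficients of $f$ are estimated by averages with equal weights, and their bias is bounded by the Koksma–Hlawka inequality. The range of truncation points proposed there rests on the bound $D_n^*=O(n^{-1+\delta})$ for every $\delta>0$.

By Theorem 1, this bound fails for almost every $\theta$ on each curve in $\mathcal S_d(C)$. It holds for almost every $\theta$ on the curves constructed in Corollary 3. Neither fact contradicts the consistency statement of [14], whose assumptions involve $D_n^*$ itself.

The power loss also appears in the actual bias of a single field. Let $f(x)=g(x^{(1)})$ with $g$ absolutely continuous, so that $f$ is continuous and of bounded variation. Let $H_n$ be the empirical distribution function of $x_1^{(1)},\dots,x_n^{(1)}$. The bias of $n^{-1}\sum_{i\le n}y_i$ as an estimator of $\int_{I_d}f$ is

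$$
L_n(g')=-\int_0^1g'(y)\,\big(H_n(y)-y\big)\,dy .
$$

The function $H_n(y)-y$ is right-continuous and vanishes at $y=1$. Hence the norm of the functional $L_n$ on $L^1[0,1]$ equals $D_n^{(1)}$. For $\theta\notin\mathcal E$, Theorem 1 shows that the functionals $n^{1-\epsilon/2}L_n$ have unbounded norms. The uniform boundedness principle gives the following.

**Proposition.** Let $\Phi$, $\epsilon$ and $\mathcal E$ be as in Theorem 1, and let $\theta\in[0,1]\setminus\mathcal E$. There is an absolutely continuous function $g$, depending on $\Phi$ and $\theta$, such that for $f(x)=g(x^{(1)})$ the bias of the sample mean is at least $n^{-1+\epsilon/2}$ in absolute value for infinitely many $n$.

## References

1. Aistleitner C., Hofer R., Larcher G.: On evil Kronecker sequences and lacunary trigonometric products. *Ann. Inst. Fourier* 67, 637–687 (2017)
2. Aistleitner C., Larcher G.: Additive energy and irregularities of distribution. *Unif. Distrib. Theory* 12, 99–107 (2017)
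3. Cladek L., Tao T.: Additive energy of regular measures in one and higher dimensions, and the fractal uncertainty principle. *Ars Inveniendi Analytica* (2021), arXiv:2012.02747
4. Dyatlov S., Zahl J.: Spectral gaps, additive energy, and a fractal uncertainty principle. *Geom. Funct. Anal.* 26, 1011–1094 (2016)
5. Harman G.: *Metric Number Theory*. Clarendon Press, Oxford (1998)
6. Haverkort H., van Walderveen F.: Locality and bounding-box quality of two-dimensional space-filling curves. *Comput. Geom.* 43, 131–147 (2010)
7. He Z., Owen A.B.: Extensible grids: uniform sampling on a space filling curve. *J. R. Stat. Soc. B* 78, 917–931 (2016)
8. Jarník V.: Zur metrischen Theorie der diophantischen Approximationen. *Prace Mat.-Fiz.* 36, 91–106 (1928–29)
9. Kane D., Tao T.: A bound on partitioning clusters. *Electron. J. Combin.* 24, P2.31 (2017)
10. Maynard J.: Primes with restricted digits. *Invent. Math.* 217, 127–218 (2019)
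11. Sagan H.: *Space-Filling Curves*. Springer (1994)
12. Schretter C., He Z., Gerber M., Chopin N., Niederreiter H.: Van der Corput and golden ratio sequences along the Hilbert space-filling curve. In: *Monte Carlo and Quasi-Monte Carlo Methods*, 531–544. Springer (2016)
13. Skubalska-Rafajłowicz E., Rafajłowicz E.: Sampling multidimensional signals by a new class of quasi-random sequences. *Multidim. Syst. Sign. Process.* 23, 237–253 (2012)
14. Skubalska-Rafajłowicz E., Rafajłowicz E.: Deployment of sensors according to quasi-random and well distributed sequences for nonparametric estimation of spatial means of random fields. In: *System Modeling and Optimization*, IFIP AICT 443, 306–316. Springer (2014)
15. Tao T., Vu V.: *Additive Combinatorics*. Cambridge University Press (2006)
16. Tyrrell F.: Sumsets of Ahlfors–David regular sets. arXiv:2609.19299 (2026)
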